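# A Short Proof of the Null Limit Theorem for Fréchet Change-Point Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dubey and Müller (2020) showed that, for independent and identically distributed data in a metric space, their Fréchet scan function converges weakly to a squared standardized Brownian bridge. We give a short, self-contained proof of this theorem. One deterministic inequality controls all segment variances, contaminated or not, by the modulus of continuity of a partial sum process. That modulus is bounded directly, with a single net. No convergence rate for the sample Fréchet means is needed, and no theorem of empirical process theory is quoted. The proof shows that the quadratic growth, quadratic expansion and local entropy conditions of the original theorem can be deleted. It also yields the consistency of the bootstrap.

## 1. Introduction

A test for a change-point compares the observations on the two sides of each candidate location and rejects when the largest discrepancy is too big. Calibrating the test requires the joint null distribution of these discrepancies. For real-valued data it is usually obtained from an invariance principle for partial sums (Csörgő and Horváth, 1997).

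Data in a metric space cannot be summed. Tests for such data have been built from similarity graphs (Chen and Zhang, 2015), from distance profiles (Dubey and Zheng, 2023), and from Fréchet means and variances. The last approach is due to Dubey and Müller (2020), hereafter DM. Their main result, Theorem 1 of that paper, identifies the null limit of the scan function. The difficulty is that each Fréchet variance involves an estimated mean, whose effect must be shown to be $o_P(n^{-1/2})$ uniformly over candidate locations.

As described in their Section 3.2, DM proceed through three lemmas. The first establishes uniform consistency of the segment means, and then a uniform $\sqrt n$ rate by peeling the space into shells. The second treats the segment variances. The third treats the contaminated variances, under an additional expansion of the Fréchet function. Jiang, Zhu and Shao (2024) obtained related limits for time series without entropy conditions. They assume instead a uniform stochastic expansion of the sample criterion, so their hypotheses differ from those of DM.

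For a single sample it is known that no rate is needed. Dubey and Müller (2019) proved a central limit theorem for the Fréchet variance under separation and entropy conditions alone. The same phenomenon holds for optimal values of general stochastic programs (Shapiro, 1991; Westerhout et al., 2024). These results are the closest precedents for our argument.

In this paper we carry that principle over to the whole scan function and prove the estimate on which it rests. Every variance in the statistic is the criterion of one segment evaluated at the minimizer of a possibly different segment, and one inequality covers all such pairs (Lemma 2). Applied once, it gives uniform consistency of the means. Applied again, it gives the $o_P(n^{-1/2})$ bound. The stochastic estimate it needs (Lemma 1) follows from the inequalities of Hoeffding and Doob.

Section 2 defines the statistic. Section 3 contains the assumptions and results, Section 4 gives two examples, and Section 5 compares the argument with other routes. The complete proof of the main theorem is in Appendix A, and the bootstrap is treated in Appendix B.

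## 2. Methodology

### 2.1. Model

Let $(\Omega,d)$ be a totally bounded metric space. Throughout we assume the null hypothesis

$$H_0:\quad Y_1,\dots,Y_n \text{ are independent with a common law } P \text{ on } \Omega.$$

For a nonempty set $I\subset\{1,\dots,n\}$, the population and sample Fréchet functions are

$$M(\omega)=E\,d^2(Y_1,\omega),\qquad M_I(\omega)=\frac1{|I|}\sum_{i\in I}d^2(Y_i,\omega).$$

The Fréchet means $\mu$ and $\hat\mu_I$ are minimizers of $M$ and $M_I$. As in DM, they are assumed to exist, and sample means are taken to be measurable. We also assume that

$$\sigma^2=\operatorname{Var}\,d^2(Y_1,\mu)>0.$$

This is implicit in DM, who standardize by $\sigma$, and the theorem is false without it (Section 4.2).

### 2.2. Test statistic

Fix $0<c<1/2$, let $\mathcal I_c=[c,1-c]$, and let $n\ge 2/c$. Each $u\in\mathcal I_c$ splits the indices into

$$L_u=\{1,\dots,[nu]\},\qquad R_u=\{[nu]+1,\dots,n\}.$$

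By a *segment* we mean one of these sets or the full set $\{1,\dots,n\}$. Every segment has at least $cn/2$ elements. The Fréchet variances and their contaminated versions are

$$
\begin{aligned}
\hat V_{[0,u]}&=M_{L_u}(\hat\mu_{L_u}), & \hat V_{[u,1]}&=M_{R_u}(\hat\mu_{R_u}),\\
\hat V^C_{[0,u]}&=M_{L_u}(\hat\mu_{R_u}), & \hat V^C_{[u,1]}&=M_{R_u}(\hat\mu_{L_u}).
\end{aligned}\tag{2.1}
$$

Write $\hat\mu$ for the mean of the full sample, and set

$$\hat\sigma^2=\frac1n\sum_{i=1}^n d^4(Y_i,\hat\mu)-\Big\{\frac1n\sum_{i=1}^n d^2(Y_i,\hat\mu)\Big\}^2.\tag{2.2}$$

The scan function of DM is

$$T_n(u)=\frac{u(1-u)}{\hat\sigma^2}\Big\{\big(\hat V_{[0,u]}-\hat V_{[u,1]}\big)^2+\big(\hat V^C_{[0,u]}-\hat V_{[0,u]}+\hat V^C_{[u,1]}-\hat V_{[u,1]}\big)^2\Big\},$$

where we put $T_n=0$ if $\hat\sigma=0$.

Multiplying $d$ by a constant does not change $T_n$, so we may assume that $\Omega$ has diameter at most one. Then

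$$|d^2(y,\omega)-d^2(y,\omega')|\le 2\,d(\omega,\omega')\qquad\text{for all }y,\omega,\omega'\in\Omega.\tag{2.3}$$

## 3. Theory

### 3.1. Assumptions

Let $N(\varepsilon)$ be the least number of balls of radius $\varepsilon$ that cover $\Omega$. We use two conditions.

**(B1)** There are $K>0$ and $0<\beta<2$ such that $\log N(\varepsilon)\le K\varepsilon^{-\beta}$ for all $\varepsilon>0$.

**(B2)** At least one of the following holds.

(a) For every $\varepsilon>0$ there is $\kappa>0$ such that, with probability tending to one,

$$\inf_{d(\omega,\hat\mu_I)>\varepsilon}\{M_I(\omega)-M_I(\hat\mu_I)\}\ge\kappa\qquad\text{for all segments } I.$$

(b) For every $\varepsilon>0$ there is $\kappa>0$ such that

$$\inf_{d(\omega,\mu)>\varepsilon}\{M(\omega)-M(\mu)\}\ge\kappa.$$

Both conditions are contained in assumptions (A1)–(A4) of DM. Condition (B1) is the second half of their (A3). Condition (B2)(a) is their (A2), which they impose on all weighted sample Fréchet functions, restricted to equal weights on a segment. Existence of the means is part of (A1) and (A2).

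We do not use the quadratic growth condition in (A1), the local entropy integral in (A3), or the quadratic expansion (A4). Alternative (b) is not needed to recover the theorem of DM. We include it because it holds whenever $\Omega$ is compact and $\mu$ is unique.

### 3.2. Main results

Define the centered partial sums

$$Z_k(\omega)=\sum_{i=1}^k\{d^2(Y_i,\omega)-M(\omega)\},\qquad Z_0=0,$$

and their modulus of continuity

$$w_n(\delta)=\frac1{\sqrt n}\,\max_{k\le n}\ \sup_{d(\omega,\omega')\le\delta}|Z_k(\omega)-Z_k(\omega')|.$$

The supremum is measurable, since $\Omega$ is separable and $Z_k$ is continuous. The first lemma bounds the modulus uniformly in $n$ and $P$.

**Lemma 1.** *Assume $H_0$ and (B1), and let $\gamma=1-\beta/2$. There is a constant $A$, depending only on $K$ and $\beta$, such that*

$$E\,w_n(\delta)\le A\,\delta^{\gamma}\qquad\text{for all } n \text{ and all } 0<\delta\le1.$$

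This is an entropy bound of the type introduced by Dudley (1967), and such bounds are normally proved by chaining. Here the paths are Lipschitz, so for each $n$ the best constant is known in advance to be finite. A single net then bounds that constant by half of itself plus a fixed amount. Absorbing a term in this way is a familiar device, used in net bounds for operator norms (Vershynin, 2018, Section 4.4) and, in a more refined form, by van Handel (2018).

The second lemma is deterministic. With the maximum taken over all segments, let

$$\rho_n=\max_J d(\hat\mu_J,\mu),\qquad \eta_n=\frac{4\,w_n(\rho_n)}{c\sqrt n}.$$

**Lemma 2.** *For all segments $I$ and $J$,*

$$0\le M(\hat\mu_J)-M(\mu)\le\eta_n\qquad\text{and}\qquad |M_I(\hat\mu_J)-M_I(\mu)|\le2\eta_n.$$

The first bound is the usual basic inequality of M-estimation (van de Geer, 2000). The second requires no relation between $I$ and $J$, so it covers all four variances in (2.1). The excess $M(\hat\mu_J)-M(\mu)$ is bounded directly rather than through $d^2(\hat\mu_J,\mu)$. This is why neither a rate nor an expansion of $M$ is needed.

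Let $\mathcal B$ be a standard Brownian bridge and put $\mathcal G(u)=\mathcal B(u)/\sqrt{u(1-u)}$. We write $\Rightarrow$ for weak convergence, and $\ell^\infty(\mathcal I_c)$ for the bounded functions on $\mathcal I_c$ with the supremum norm.

**Theorem 1.** *Under $H_0$, (B1) and (B2), and in particular under $H_0$ and assumptions (A1)–(A4) of DM,*

$$\{nT_n(u):u\in\mathcal I_c\}\Rightarrow\{\mathcal G^2(u):u\in\mathcal I_c\}\qquad\text{in }\ell^\infty(\mathcal I_c).$$

*The covariance of $\mathcal G$ is $C(u,v)=[u(1-v)/\{v(1-u)\}]^{1/2}$ for $u\le v$.*

In the proof, the trivial bound $\rho_n\le1$ first gives $\eta_n=O_P(n^{-1/2})$. Separation then forces $\rho_n=o_P(1)$, which improves the bound to $\eta_n=o_P(n^{-1/2})$. What remains is the cumulative sum statistic of the real variables $d^2(Y_i,\mu)$.

### 3.3. Bootstrap approximation

Draw $Y_1^\star,\dots,Y_m^\star$ with replacement from the data, and let $T^\star_{m,n}$ be the scan function computed from this resample. Its segment means are assumed to exist, which is again part of (A2) in DM. The constant in Lemma 1 does not depend on $P$, so both lemmas apply to the empirical distribution. This gives Theorem 4 of DM, whose original proof draws on Jirak (2015), under the weaker assumptions.

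**Theorem 2.** *Under $H_0$, (B1) and (B2), as $m,n\to\infty$,*

$$\sup_x\Big|\Pr\Big(\sup_{u\in\mathcal I_c}mT^\star_{m,n}(u)\le x\,\Big|\,Y_1,\dots,Y_n\Big)-\Pr\Big(\sup_{u\in\mathcal I_c}\mathcal G^2(u)\le x\Big)\Big|=o_P(1).$$

## 4. Examples

### 4.1. Compact manifolds

On a compact connected Riemannian manifold, covering numbers grow polynomially in $1/\varepsilon$, so (B1) holds. By (B2)(b), both theorems apply to every law with a unique Fréchet mean and $\sigma^2>0$. This includes laws with smeary means, for which sample means converge more slowly than $n^{-1/2}$ (Eltzner and Huckemann, 2019). A proof that passes through a $\sqrt n$ rate cannot cover these laws.

### 4.2. A degenerate law

Let $\Omega=[-1,1]$ with the usual metric, and let $Y_i=\pm1$ with equal probabilities. Assumptions (A1)–(A4) of DM hold, but $\sigma^2=0$. For even $n$, let $\bar Y$ be the sample average and $\Delta$ the difference between the averages of the two halves. At $u=1/2$, the two expressions that are squared in $T_n$ equal $-2\bar Y\Delta$ and $2\Delta^2$, and $\hat\sigma^2=4\bar Y^2(1-\bar Y^2)$. The pair $(\sqrt n\Delta/2,\sqrt n\bar Y)$ converges weakly to independent standard normal variables $(\xi_1,\xi_2)$. Hence

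$$nT_n(1/2)\Rightarrow\xi_1^2+4\xi_1^4/\xi_2^2,$$

which does not have the $\chi^2_1$ law of $\mathcal G^2(1/2)$. The condition $\sigma^2>0$ must therefore be read as part of the original theorem.

## 5. Discussion

Compared with the proof of DM, ours has no separate equicontinuity argument for the process of segment means, no peeling, no bracketing inequality, and no separate treatment of the contaminated variances. The uniform stochastic control that Jiang, Zhu and Shao (2024) assume is replaced by Lemma 1, which is proved from (B1).

One could also assemble a proof from general theory. The central limit theorem of Jain and Marcus (1975) applies to the Lipschitz process $d^2(Y_1,\cdot)$. It can be upgraded to a sequential limit theorem (van der Vaart and Wellner, 1996, Section 2.12) and combined with an expansion of optimal values as in Shapiro (1991). That route rests on chaining and on weak convergence of processes indexed by $\Omega\times[0,1]$. In Appendix A, the only functional limit theorem used is the one for a real random walk.

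Our results concern the null distribution. We do not recover the $\sqrt n$ rate for segment means in Lemma 1 of DM, which can fail under (B1) and (B2), and we do not revisit their results under alternatives.

## Appendix A. Proof of the main theorem

Besides the law of large numbers and the standard rules for weak convergence, we use three classical facts about real random variables.

- *Hoeffding's lemma* (Hoeffding, 1963). If $|X|\le a$, then $Ee^{\lambda(X-EX)}\le e^{\lambda^2a^2/2}$ for all real $\lambda$.
- *Doob's inequality* (Doob, 1953). A nonnegative submartingale satisfies $E\max_{k\le n}X_k^2\le4EX_n^2$.
- *The invariance principle* (Donsker, 1951; Prokhorov, 1956). For each $n$, let $X_{n1},\dots,X_{nn}$ be i.i.d., centered and bounded by one, with variance tending to $\sigma^2>0$. Then $n^{-1/2}\sum_{i\le[nu]}X_{ni}\Rightarrow\sigma W(u)$ in $\ell^\infty[0,1]$, where $W$ is standard Brownian motion.

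### Proof of Lemma 1

Fix $n$. By (2.3), $w_n(\delta)\le4\sqrt n\,\delta$, and so

$$H=\sup_{0<\delta\le1}\delta^{-\gamma}\,E\,w_n(\delta)<\infty.$$

Let $\theta=4^{-1/\gamma}$. Fix $\delta\in(0,1]$ and take a $\theta\delta$-net of $\Omega$ with $N=N(\theta\delta)$ points. If $d(\omega,\omega')\le\delta$, the nearest net points $\nu,\nu'$ satisfy $d(\nu,\nu')\le3\delta$. Therefore

$$w_n(\delta)\le2\,w_n(\theta\delta)+U,\tag{A.1}$$

where $U$ is the maximum of $n^{-1/2}|Z_k(\nu)-Z_k(\nu')|$ over $k\le n$ and over the at most $N^2$ pairs of net points with $d(\nu,\nu')\le3\delta$.

For one such pair, $D_k=n^{-1/2}\{Z_k(\nu)-Z_k(\nu')\}$ is a martingale with independent increments, and $|d^2(Y_i,\nu)-d^2(Y_i,\nu')|\le6\delta$. For $\lambda>0$, apply Doob's inequality to $e^{\lambda|D_k|/2}$ and then Hoeffding's lemma:

$$E\max_{k\le n}e^{\lambda|D_k|}\le4\,Ee^{\lambda|D_n|}\le8\,e^{18\lambda^2\delta^2}.$$

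Summing over pairs, and using Jensen's inequality and (B1), we get

$$\lambda\,EU\le\log Ee^{\lambda U}\le\log8+2K(\theta\delta)^{-\beta}+18\lambda^2\delta^2.$$

Take $\lambda=\delta^{-1-\beta/2}$. Since $\log 8\le3\delta^{-\beta}$, this gives $EU\le\frac12A\delta^\gamma$ with $A=42+4K\theta^{-\beta}$. Now (A.1) yields

$$\delta^{-\gamma}E\,w_n(\delta)\le2\theta^\gamma H+\tfrac12A=\tfrac12H+\tfrac12A.$$

Taking the supremum over $\delta$ and using $H<\infty$, we conclude that $H\le A$. ∎

### Proof of Lemma 2

For a segment $I=\{a+1,\dots,b\}$ we have $M_I-M=(Z_b-Z_a)/|I|$ and $|I|\ge cn/2$. Since $d(\hat\mu_J,\mu)\le\rho_n$,

$$\big|\{M_I(\hat\mu_J)-M_I(\mu)\}-\{M(\hat\mu_J)-M(\mu)\}\big|\le\frac{2\sqrt n\,w_n(\rho_n)}{|I|}\le\eta_n.\tag{A.2}$$

Take $I=J$. The first difference in braces is then nonpositive and the second is nonnegative, so the second lies in $[0,\eta_n]$. This is the first claim. Inserting it into (A.2) for arbitrary $I$ gives the second. ∎

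### Proof of Theorem 1

*Step 1: $\rho_n=o_P(1)$.* Since $\rho_n\le1$, Lemma 1 gives $E\eta_n\le4A/(c\sqrt n)$. Fix $\varepsilon>0$ and take $\kappa$ from (B2). Suppose that $d(\hat\mu_J,\mu)>\varepsilon$ for some segment $J$. On the event in (a), Lemma 2 gives $\kappa\le M_J(\mu)-M_J(\hat\mu_J)\le2\eta_n$. Under (b), it gives $\kappa\le M(\hat\mu_J)-M(\mu)\le\eta_n$. In either case,

$$\Pr(\rho_n>\varepsilon)\le\Pr(2\eta_n\ge\kappa)+o(1)\to0.$$

*Step 2: $\sqrt n\,\eta_n=o_P(1)$ and $\hat\sigma^2=\sigma^2+o_P(1)$.* The function $w_n$ is nondecreasing. For $t>0$ and $0<\delta\le1$, Markov's inequality and Lemma 1 therefore give

$$\Pr\{w_n(\rho_n)>t\}\le\Pr(\rho_n>\delta)+A\delta^\gamma/t.$$

Letting $n\to\infty$ and then $\delta\to0$ proves the first claim. Replacing $\hat\mu$ by $\mu$ changes each of the two terms in (2.2) by at most $4\rho_n$. The second claim then follows from the law of large numbers.

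*Step 3: the limit.* Put $u_n=[nu]/n$ and $W_n(u)=n^{-1/2}Z_{[nu]}(\mu)$. Then

$$\Gamma_n(u):=\sqrt n\,\{M_{L_u}(\mu)-M_{R_u}(\mu)\}=\frac{W_n(u)-u_nW_n(1)}{u_n(1-u_n)}.$$

By the invariance principle $W_n\Rightarrow\sigma W$. Since $|u_n-u|\le1/n$, it follows that $\Gamma_n(u)\Rightarrow\sigma\mathcal B(u)/\{u(1-u)\}$ in $\ell^\infty(\mathcal I_c)$, where $\mathcal B(u)=W(u)-uW(1)$.

By Lemma 2, both $\hat V_{[0,u]}$ and $\hat V^C_{[0,u]}$ are within $2\eta_n$ of $M_{L_u}(\mu)$. Likewise, both $\hat V_{[u,1]}$ and $\hat V^C_{[u,1]}$ are within $2\eta_n$ of $M_{R_u}(\mu)$. Hence

$$nT_n(u)=\frac{u(1-u)}{\hat\sigma^2}\Big[\{\Gamma_n(u)+r_n(u)\}^2+s_n(u)^2\Big],$$

where $\sup_u|r_n(u)|\le4\sqrt n\,\eta_n$ and $\sup_u|s_n(u)|\le8\sqrt n\,\eta_n$. By Step 2, Slutsky's lemma and the continuous mapping theorem,

$$nT_n(u)\Rightarrow\frac{\mathcal B^2(u)}{u(1-u)}=\mathcal G^2(u)\qquad\text{in }\ell^\infty(\mathcal I_c).$$

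The covariance formula follows from $E\,\mathcal B(u)\mathcal B(v)=u(1-v)$ for $u\le v$. ∎

## Appendix B. Proof of Theorem 2

Given the data, the resample is i.i.d. from a law whose Fréchet function is $\hat M=M_{\{1,\dots,n\}}$. For this law, $\hat\mu$ and $\hat\sigma^2$ take the places of $\mu$ and $\sigma^2$. Let $\mu_J^\star$, $w_m^\star$, $\rho_m^\star$, $\eta_m^\star$ and $(\sigma^\star)^2$ be the resulting versions of $\hat\mu_J$, $w_n$, $\rho_n$, $\eta_n$ and $\hat\sigma^2$. Below, $o_P$ refers to the joint law of the data and the resample.

Applied conditionally, Lemmas 1 and 2 give $Ew_m^\star(\delta)\le A\delta^\gamma$ and

$$\max_J\{\hat M(\mu_J^\star)-\hat M(\hat\mu)\}\le\eta_m^\star=o_P(1).$$

Under (B2)(a), applied to the full sample, this implies $\rho_m^\star=o_P(1)$. Under (B2)(b), use $\hat M-M=Z_n/n$ and $\hat M(\hat\mu)\le\hat M(\mu)$ to obtain

$$\max_J\{M(\mu_J^\star)-M(\mu)\}\le\eta_m^\star+w_n(1)/\sqrt n=o_P(1).$$

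Thus $\max_Jd(\mu_J^\star,\mu)=o_P(1)$. Since $d(\hat\mu,\mu)\le\rho_n$, we again have $\rho_m^\star=o_P(1)$.

Step 2 now applies, with the conditional Chebyshev inequality in place of the law of large numbers. It shows that

$$X=\min\big\{1,\ \sqrt m\,\eta_m^\star+|(\sigma^\star)^2-\hat\sigma^2|+|\hat\sigma^2-\sigma^2|\big\}=o_P(1).$$

Hence $EX\to0$. Every sequence of pairs $(m,n)$ with $m,n\to\infty$ therefore has a subsequence along which $E(X\mid Y_1,\dots,Y_n)\to0$ almost surely.

Fix a data sequence for which this convergence holds. Then $\hat\sigma^2\to\sigma^2$, so the invariance principle applies to the array $d^2(Y_j^\star,\hat\mu)-\hat M(\hat\mu)$. Also $\sqrt m\,\eta_m^\star\to0$ and $(\sigma^\star)^2\to\sigma^2$ in conditional probability. Step 3 gives $mT^\star_{m,n}\Rightarrow\mathcal G^2$ conditionally along the subsequence, and so the suprema converge weakly.

Weak convergence to a continuous distribution function is uniform. By the subsequence criterion for convergence in probability, it remains only to show that $\sup_u\mathcal G^2(u)$ has no atoms. Let $\xi=\mathcal G(1/2)$ and $h(u)=\operatorname{Cov}\{\mathcal G(u),\xi\}>0$. The process $\mathcal G-\xi h$ is independent of $\xi$. Given this process, $\max_u\mathcal G(u)$ is a strictly increasing function of $\xi$, so it has no atoms. By symmetry the same holds for $\max_u\{-\mathcal G(u)\}$, and hence for $\max_u|\mathcal G(u)|$. ∎
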